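# The critical damping of a second order evolution equation with a strongly convex Tikhonov term

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a real Hilbert space $\mathcal H$ we consider the system
$$x''(t)+\frac{\alpha}{t}x'(t)+\nabla\Phi(x(t))+\varepsilon(t)\nabla U(x(t))=0 .$$
Here $\Phi$ is convex, $U$ is strongly convex with condition number $\kappa$, the minimizer $x^*$ of $U$ also minimizes $\Phi$, and $\varepsilon$ decreases to $0$ with $\int^{\infty}t\varepsilon(t)\,dt=\infty$. Elloumi, May and Mnasri obtained strong convergence to $x^*$ for $\alpha>3$. We find the exact range of $\alpha$ for objectives satisfying $2(\Phi(x)-\min\Phi)\le\langle\nabla\Phi(x),x-x^*\rangle$, such as least squares. If $\kappa>1$ and $\dim\mathcal H\ge 11$, convergence holds for all such data if and only if
$$\alpha\ \ge\ \frac{3\sqrt\kappa+1}{\sqrt\kappa+1}.$$
If $\kappa=1$, the condition is $\alpha>2$. On the real line, with $t^2\varepsilon(t)$ large and $\Phi$ ranging over all smooth convex functions minimal at $x^*$, we compute the threshold of each individual $U$. For $\kappa>1$ it is strictly smaller than the value above.

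## 1. Introduction and statement of the main results

Throughout, $\mathcal H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $t_0,\alpha$ are positive numbers. Our starting point is the work [6] of Elloumi, May and Mnasri, which covers the system
$$x''(t)+\frac{\alpha}{t}x'(t)+\nabla\Phi(x(t))+\varepsilon(t)\nabla U(x(t))=0,\qquad t\ge t_0, \tag{GAVD}$$
with a regularizer $U$ that need not be quadratic. We ask how much damping their main control result requires.

Our standing hypotheses are the following.

- **H₁.** $\Phi:\mathcal H\to\mathbb R$ is convex and differentiable, and $\nabla\Phi$ is Lipschitz on bounded sets.
- **H₂.** $U$ belongs to the class $\mathcal S_{m,L}$ of $m$-strongly convex functions with $L$-Lipschitz gradient, where $0<m\le L$. We put $\kappa=L/m$.
- **H₃.** The minimizer $x^*$ of $U$ lies in $S_\Phi=\operatorname{argmin}\Phi$.
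- **H₄.** The control $\varepsilon$ is *admissible*: it is positive, absolutely continuous and nonincreasing, it tends to $0$, and $\int_{t_0}^\infty t\varepsilon(t)\,dt=\infty$.

Every Cauchy problem for (GAVD) then has a unique global solution. Its energy
$$W(t)=\tfrac12\|x'(t)\|^2+\Phi(x(t))-\Phi(x^*)+\varepsilon(t)\big(U(x(t))-U(x^*)\big)$$
satisfies $W'\le-\frac\alpha t\|x'\|^2$.

We begin with the earlier results. Attouch and Czarnecki [3] showed that, under constant damping, a slowly vanishing term $\varepsilon(t)x$ selects the minimizer of least norm. Su, Boyd and Candès [13] identified the damping $\alpha/t$ as the continuous form of Nesterov's method, and Attouch, Chbani and Riahi [2] combined the two mechanisms. For $U=\frac12\|\cdot\|^2$ and $\varepsilon=c/t^p$, Li, He and Xiao [9] recently proved strong convergence without H₃ when $p<2$, $\alpha\ge3$ and when $p=2$, $\alpha>3$. For general $U$ and $\varepsilon$, the case $\theta=1$ of [6, Theorem 1.4, Q₂] gives the following.

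**Theorem 1.1 (Elloumi, May and Mnasri).** *If $\alpha>3$, every solution of (GAVD) converges strongly to $x^*$, and*
$$W(t)=o(t^{-2}),\qquad\int_{t_0}^\infty tW(t)\,dt<\infty. \tag{1.1}$$

When $\varepsilon=0$, the role of the value $3$ is now understood. Jang and Ryu [8] proved convergence at $\alpha=3$ in finite dimension, and Morteza [11] constructed smooth planar objectives with divergent trajectories for every $\alpha<3$. Less damping is needed for objectives that satisfy the flatness condition
$$2\big(\Phi(x)-\Phi(x^*)\big)\le\langle\nabla\Phi(x),x-x^*\rangle\qquad(x\in\mathcal H). \tag{F}$$
Conditions of this kind appear in [5], [13] and [4]. Under (F), the unregularized system has the rate $O(t^{-2})$ as soon as $\alpha\ge2$. Condition (F) holds whenever $\sqrt{\Phi-\Phi(x^*)}$ is convex, so it covers least squares and the squared distance to a closed convex set.

We show that the regularizer creates an obstruction of its own, which is present even for $\Phi=0$. Set
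$$\alpha_\kappa=\frac{3\sqrt\kappa+1}{\sqrt\kappa+1}\in[2,3).$$

Our first result is the positive one. For $\alpha>\alpha_\kappa$ it follows from the Lyapunov method of [13, 4]. The endpoint needs an additional rigidity argument.

**Theorem 1.2 (Strong convergence of (GAVD)).** *Assume (F), $\alpha\ge\alpha_\kappa$ and $\alpha>2$. Then every solution converges strongly to $x^*$, and $W(t)=O(t^{-2})$. If $\alpha>\alpha_\kappa$, then (1.1) holds as well.*

Our main result is that this range is exact. Its last assertion, which we deduce from Morteza's example, shows that (F) cannot be omitted.

**Theorem 1.3 (Nonconvergence properties of (GAVD)).**

- **N₁.** *Let $\kappa>1$ and $0<\alpha<\alpha_\kappa$. Let $\Phi$ be any function satisfying H₁ such that $S_\Phi$ contains an $11$-dimensional ball centered at $x^*$, for instance $\Phi=0$ on $\mathbb R^{11}$. Given $M,\delta>0$, there exist a $C^\infty$ function $U\in\mathcal S_{m,L}$ minimal at $x^*$, a constant $c\ge M$, and a $C^\infty$ admissible control with*
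$$c\le t^2\varepsilon(t)\le(1+\delta)c,$$
*such that (GAVD) has a nonconstant solution which is periodic in $\log t$ and stays at positive distance from $x^*$.*
- **N₂.** *Let $\mathcal H=\mathbb R$, $\Phi=0$, $U=\frac12x^2$ and $0<\alpha\le2$. For some admissible control, some solution does not tend to $0$.*
- **N₃.** *Let $\mathcal H=\ell^2$, $U=\frac12\|\cdot\|^2$ and $0<\alpha<3$. There exist a convex $\Phi$ with Lipschitz gradient and $0\in S_\Phi$, and an admissible control, for which some solution is unbounded.*

For $\Phi=0$ and $\varepsilon=c/t^2$ exactly, (GAVD) is a heavy ball equation in the variable $\log t$, and its solutions converge for every $\alpha>1$. The controls in N₁ are monotone and differ from this one by an arbitrarily small relative amount.

Our last result concerns the real line, where (F) is not needed. Normalize $x^*=0$ and $U(0)=0$, and define
$$a_U(A)=\frac{U(A)\int_0^A\big(U(A)-U(\xi)\big)^{-1/2}d\xi}{\int_0^A\big(U(A)-U(\xi)\big)^{1/2}d\xi},\qquad \alpha_U=\sup_{A\ne0}a_U(A).$$
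Thus $a_U(A)$ is the ratio of the largest to the mean kinetic energy during a frictionless swing from $0$ to $A$. It equals $2$ when $U$ is quadratic.

**Theorem 1.4 (One-dimensional properties of (GAVD)).** *Let $\mathcal H=\mathbb R$.*

- **L₁.** *Suppose $\alpha_U\le\bar\alpha<\alpha$. There is $M=M(\alpha,\bar\alpha)$ such that, for every $\Phi$ satisfying H₁ and H₃ and every admissible control with $\liminf m\,t^2\varepsilon(t)>M$, all solutions tend to $0$.*
- **L₂.** *Suppose $0<\alpha<\alpha_U$. There exist $\Phi$ satisfying H₁, H₃ and (F), and an admissible control $\varepsilon(t)=t^{-p+o(1)}$ with $0<p<2$, for which some solution has no limit. If $U$ is even, one can take $\Phi=0$.*
- **L₃.** *The largest value $\beta_\kappa$ of $\alpha_U$ on $\mathcal S_{m,L}$ is attained by the Huber-type function with $U''=L$ on $(-1,1)$ and $U''=m$ outside. Moreover $\beta_\kappa<\alpha_\kappa$ for $\kappa>1$, and $\beta_\kappa\to3$ as $\kappa\to\infty$.*

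**Remark 1.5.** By L₂ and L₃, for every $\alpha<3$ Theorem 1.1 fails already for $\mathcal H=\mathbb R$ and $\Phi=0$. So does the weak convergence statement [6, Theorem 1.3, P₂].

For $\beta_\kappa<\alpha<\alpha_\kappa$, a large lower bound on $t^2\varepsilon(t)$, uniform over $\mathcal S_{m,L}$, guarantees convergence on the line, while no such bound does so in $\mathbb R^{11}$. We do not determine the threshold for $\kappa>1$ in dimensions $2$ to $10$. On the line, we leave open the general case $\alpha=\alpha_U$ and whether L₁ holds for all admissible controls.

In the proofs we assume $x^*=0$ and $\Phi(0)=U(0)=0$.

## 2. Strong convergence of (GAVD)

The proof of Theorem 1.2 uses a rearrangement of a standard inequality. Put
$$\rho=\frac{\sqrt\kappa}{\sqrt\kappa+1},\qquad \omega=\sqrt{mL},\qquad D(x)=\rho\langle\nabla U(x),x\rangle-U(x),$$
so that $\alpha_\kappa=1+2\rho$. If $\kappa=1$, then $D=0$.

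**Lemma 2.1.** *If $\kappa>1$, then $\|\nabla U(x)-\omega x\|^2\le2(L-m)D(x)$ for all $x$.*

*Proof.* The function $G=U-\frac m2\|\cdot\|^2$ is convex, is minimal at $0$, and has an $(L-m)$-Lipschitz gradient. Therefore [12, Theorem 2.1.5]
$$G(0)\ge G(x)-\langle\nabla G(x),x\rangle+\frac{\|\nabla G(x)\|^2}{2(L-m)}.$$
With $g=\nabla U(x)$, this reads
$$\langle g,x\rangle-U(x)\ge\frac{\|g\|^2-2m\langle g,x\rangle+mL\|x\|^2}{2(L-m)}.$$
Subtract $(1-\rho)\langle g,x\rangle$ and use $1-\rho=(\omega-m)/(L-m)$. ∎

*Proof of Theorem 1.2.* **Step 1: the Lyapunov function.** We use the variable $s=\log t$ and denote $d/ds$ by a dot. Set
$$b=\alpha-1,\qquad\nu=t^2\varepsilon,\qquad\psi=-t^3\varepsilon'\ge0,\qquad\varphi=t^2\langle\nabla\Phi(x),x\rangle\ge2t^2\Phi(x).$$
Then $b>1$, $b\ge2\rho$, and
$$\ddot x+b\dot x+t^2\nabla\Phi(x)+\nu\nabla U(x)=0,\qquad\dot\nu=2\nu-\psi,\qquad\int^\infty\nu\,ds=\infty.$$
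The function $\mathcal E=t^2\Phi(x)+\nu U(x)+\frac12\|\dot x+bx\|^2$ satisfies
$$\begin{aligned}\dot{\mathcal E}&=2t^2\Phi(x)-b\varphi+\nu\big(2U(x)-b\langle\nabla U(x),x\rangle\big)-\psi U(x)\\&\le-(b-1)\varphi-(b-2\rho)\nu\langle\nabla U(x),x\rangle-2\nu D(x)-\psi U(x).\end{aligned}\tag{2.1}$$
Hence $\mathcal E$ decreases to a limit $\mathcal E_\infty\ge0$. Since $\dot x+bx$ is bounded, so are $x$ and $\dot x$. In particular $W=O(t^{-2})$. With $h=\frac12\|x\|^2$, we also obtain
$$\sup\nu h<\infty,\qquad\varphi,\ \nu D(x),\ \psi h\in L^1(ds). \tag{2.2}$$
Finally, the equation gives
$$\ddot h+b\dot h=\|\dot x\|^2-\varphi-\nu\langle\nabla U(x),x\rangle. \tag{2.3}$$

**Step 2: the case $\alpha>\alpha_\kappa$.** By (2.1), $\nu\langle\nabla U(x),x\rangle\in L^1$. As $\dot h+bh$ is bounded, (2.3) shows that $\|\dot x\|^2\in L^1$ and that $\dot h+bh$ converges. Thus $h$ converges. The limit is $0$, because $\nu h\in L^1$ and $\nu\notin L^1$.

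We have also shown that $t^2W\in L^1(ds)$, that is, $\int^\infty tW\,dt<\infty$. Since $W$ is nonincreasing, (1.1) follows.

**Step 3: the case $\alpha=\alpha_\kappa$, $\kappa>1$.** If $\mathcal E_\infty=0$, then $\dot x+bx\to0$, and so $x\to0$. If $\nu\to\infty$, then $x\to0$ by (2.2). We suppose that $\mathcal E_\infty>0$ and $\liminf\nu<\infty$, and derive a contradiction.

Expressing $\|\dot x\|^2$ through $\mathcal E$ in (2.3), and using $2U(x)+\langle\nabla U(x),x\rangle\le4Lh$, we get
$$\ddot h+3b\dot h+2b^2h\ge2\mathcal E_\infty-2\varphi-4L\nu h. \tag{2.4}$$

Suppose first that $\nu\to0$. The operator on the left has the nonnegative kernel $(e^{-bs}-e^{-2bs})/b$, so $\liminf h\ge\mathcal E_\infty/b^2>0$. Then $\psi\in L^1$ by (2.2). Integrating $2\nu=\dot\nu+\psi$ gives $\nu\in L^1$, which is false.

Thus $\nu$ tends neither to $0$ nor to $\infty$. It follows that there are constants $c,B>0$ and times $s_i\to\infty$ with
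$$\nu(s_i)\ge c,\qquad\nu\le B\ \text{ on }[s_i-1,s_i].$$
This is clear if $\nu$ is bounded. Otherwise take $B>e^2\liminf\nu$, start at a late time where $\nu<e^{-2}B$, and let $s_i$ be the next time at which $\nu=B$. Since $\dot\nu\le2\nu$, the ascent takes more than one unit of time.

Integrate (2.4) against a translate of a fixed nonnegative test function, supported in $(s_i-1,s_i)$, and integrate by parts. As $\varphi\in L^1$, we find $\eta>0$ such that
$$\max_{[s_i-1,s_i]}h\ge2\eta\quad\text{for all large }i. \tag{2.5}$$

Fix $K>0$. Let $\sigma_i\le s_i+K$ be maximal such that $\nu\ge c/2$ on $[s_i,\sigma_i]$, and put $I_i=[s_i-1,\sigma_i]$. On $I_i$ we have $\nu\ge ce^{-2}$, so $\int_{I_i}D(x)\,ds\to0$. The function $s\mapsto D(x(s))$ is nonnegative and Lipschitz, so it tends to $0$ uniformly on $I_i$. By Lemma 2.1, so does $z=\nabla U(x)-\omega x$.

Now $R=U(x)-\omega h$ satisfies
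$$\dot R=\langle z,\dot x\rangle,\qquad R=(2\rho-1)\omega h+\rho\langle z,x\rangle-D(x).$$
Since $2\rho>1$, the oscillation of $h$ on $I_i$ tends to $0$. By (2.5), $h\ge\eta$ on $I_i$ for large $i$, and (2.2) gives $\int_{I_i}\psi\to0$. From $\dot\nu=2\nu-\psi$ we deduce, for large $i$,
$$\nu(s)\ge\tfrac34c\,e^{2(s-s_i)}\quad\text{on }[s_i,\sigma_i].$$
Hence $\sigma_i=s_i+K$ and $(\nu h)(\sigma_i)\ge\frac34c\eta e^{2K}$. As $K$ is arbitrary and $\eta$ does not depend on it, this contradicts (2.2). ∎

## 3. Nonconvergence properties of (GAVD)

Here we prove Theorem 1.3. The idea behind N₁ is the following. Friction removes the smallest share of the energy on a circular orbit along which $D=0$. A decrease of $\varepsilon$ removes no energy when the particle is at the origin. Our orbit stays near such a circle most of the time, and occasionally moves its energy into a rectilinear oscillation, during which $\varepsilon$ is lowered. Four small auxiliary rotations keep the different passages of the orbit apart, so that a single potential can produce all the required forces.

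Prescribing a cycle and then fitting a convex function to it is a known strategy, used for the discrete heavy ball method in [7]. Placing the changes of a monotone coefficient at chosen phases of an oscillation goes back at least to Milloux [10].

*Proof of N₁.* Multiplying $U$ and dividing $\varepsilon$ by the same constant, we may assume $m=1/k$ and $L=k$, where $k=\sqrt\kappa>1$. We first take $\Phi=0$ and $\mathcal H=\mathbb C\times\mathbb R\times\mathbb C^4=\mathbb R^{11}$.

**Step 1: an approximate periodic orbit.** Consider the function with $f(0)=f'(0)=0$, $f''=k$ on $[0,\frac1{k+1}]$ and $f''=1/k$ beyond. It has $f'(1)=1$ and $f(1)=\rho$. By approximation, we can choose instead a $C^\infty$ function $f$ on $[0,\infty)$ with $f(0)=f'(0)=0$, such that $f''$ is constant near $0$, takes its values in a compact subinterval of $(1/k,k)$, and
$$\alpha f'(1)<f'(1)+2f(1). \tag{3.1}$$
The circular orbit of radius $r$ in the potential $f(|\cdot|)$ has angular velocity and energy
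$$\Omega(r)=\sqrt{f'(r)/r},\qquad e(r)=f(r)+\tfrac12rf'(r).$$
Both functions are smooth on $[0,1]$, and $e$ is increasing.

Let $a>0$ be small. Choose a smooth $2\pi$-periodic function $r$ with values in $[0,1]$, such that $r(0)=0$ and $r=1$ outside a set of measure $a$ in each period. Define the smooth function $\ell\ge a$ by
$$e(r(\sigma))+\tfrac12\ell(\sigma)^2=e(1)+\tfrac12a^2. \tag{3.2}$$

For a large integer $q$, put $n=q^3$, $\lambda_0=1$, and $\lambda_j=1+q^{-j}$ for $j=1,2,3$. Define
$$U_0(u,v,z)=f(|u|)+\tfrac12v^2+\tfrac12\sum_{j=0}^3\lambda_j^2|z_j|^2,$$
$$y(\tau)=\Big(r(\tau/n)e^{i\vartheta(\tau)},\ \ell(\tau/n)\sin\tau,\ ae^{i\lambda_0\tau},\dots,ae^{i\lambda_3\tau}\Big).$$
In this proof a dot denotes $d/d\tau$. The phase is given by $\vartheta(0)=0$ and $\dot\vartheta=\Omega(r(\tau/n))+d/n$, where $d\in[0,1)$ is chosen so that $\vartheta(2\pi n)\in2\pi\mathbb Z$. Then $y$ is $2\pi n$-periodic.

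The Hessian of $f(|u|)$ has eigenvalues $f''(|u|)$ and $f'(|u|)/|u|$. So for large $q$ the spectrum of $\nabla^2U_0$ lies in a fixed compact subinterval of $(1/k,k)$.

Implied constants below may depend on $f,a,r$, but not on $q$. Each derivative of $y$ is $O(1)$, and $\|y\|,\|\dot y\|\ge2a$. If $r$ and $\ell$ were constant and $d=0$, the curve would solve $\ddot y+\nabla U_0(y)=0$. Every term of
$$F_0:=\ddot y+\nabla U_0(y)$$
therefore carries a factor $1/n$. Using also (3.2), we obtain
$$F_0,\ \dot F_0,\ \ddot F_0=O(1/n),\qquad \mathcal W:=\tfrac12\|\dot y\|^2+U_0(y)=\mathcal W(0)+O(1/n). \tag{3.3}$$

Furthermore, with $r$ and $\ell$ evaluated at $\tau/n$,
$$\|\dot y\|^2=rf'(r)+\ell^2\cos^2\tau+4a^2+O(1/q).$$
Let $q\to\infty$ and then $a\to0$. The value of $\|\dot y\|^2$ at $\pi/2$ tends to $0$, its mean tends to $f'(1)$, and its value at $0$ tends to $2e(1)=f'(1)+2f(1)$. By (3.1), we can fix $a$ so that for all large $q$
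$$\|\dot y(\pi/2)\|^2<\frac\alpha{2\pi n}\int_0^{2\pi n}\|\dot y\|^2d\tau<\|\dot y(0)\|^2. \tag{3.4}$$

**Step 2: a tube around the orbit.** We claim that
$$\|y(\tau)-y(\tau')\|<\frac a{2q}\quad\Longrightarrow\quad\operatorname{dist}(\tau-\tau',2\pi n\mathbb Z)<\frac1q. \tag{3.5}$$
The hypothesis puts each $\lambda_j(\tau-\tau')$ within $1/q$ of $2\pi\mathbb Z$. Taking $j=0$, we can write $\tau-\tau'=2\pi l+\zeta$ with $l\in\mathbb Z$ and $|\zeta|<1/q$. For $j=1,2,3$, the number $2\pi l/q^j$ is then within $3/q<2\pi/q$ of $2\pi\mathbb Z$. This gives successively $q\mid l$, $q^2\mid l$ and $q^3\mid l$, which proves (3.5).

Let $\mathcal T$ be the set of points at distance less than $a/(4q)$ from the curve, and let $x\in\mathcal T$. By (3.5), the minimizers of $\tau\mapsto\frac12\|x-y(\tau)\|^2$ lie within $1/q$ of one another modulo $2\pi n$. Within $1/q$ of a minimizer, the second derivative of this function is
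$$\|\dot y\|^2-\langle x-y,\ddot y\rangle\ge4a^2-O(1/q)\ge a^2.$$
So the minimizer $\tau(x)$ is unique modulo $2\pi n$. Apply the implicit function theorem to $\langle x-y(\tau),\dot y(\tau)\rangle=0$. It shows that $\tau(x)$ is smooth on $\mathcal T$, with first and second derivatives $O(1)$.

**Step 3: balancing the friction.** Let $w$ be a smooth positive $2\pi n$-periodic function of mean $1$. For a large constant $N_0$, define the periodic functions
$$N(\tau)=N_0+\int_0^\tau(1-w),\qquad\mu=\frac{\alpha-w}{N}.$$
By (3.4), there are two such functions $w_0,w_1$, concentrated near $0$ and near $\pi/2$, for which $\int_0^{2\pi n}(\alpha-w)\|\dot y\|^2$ has opposite signs. For large $N_0$ the same is true of $\int_0^{2\pi n}\mu\|\dot y\|^2$. Some convex combination $w$ of $w_0$ and $w_1$ therefore satisfies
$$\int_0^{2\pi n}\mu\|\dot y\|^2d\tau=0. \tag{3.6}$$

Set
$$F=F_0+\mu\dot y,\qquad p(\tau)=\mathcal W(\tau)-\mathcal W(0)+\int_0^\tau\mu\|\dot y\|^2 .$$
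Then $\dot p=\langle F,\dot y\rangle$, and $p$ is periodic by (3.6). For fixed $q$, we have $\mu\to0$ in $C^2$ as $N_0\to\infty$. By (3.3), whenever $N_0$ is large enough in terms of $q$, the functions $F$ and $p$ and their first two derivatives are $O(1/n)$.

**Step 4: correcting the potential.** On $\mathcal T$ define
$$Q(x)=p(\tau(x))+\big\langle F(\tau(x)),\,x-y(\tau(x))\big\rangle .$$
Then $\|Q\|_{C^2}=O(1/n)$, and on the curve
$$\nabla Q=F+\big(\dot p-\langle F,\dot y\rangle\big)\nabla\tau=F.$$
Fix a smooth function $\chi$ equal to $1$ near $0$ and to $0$ on $[a^2/32,\infty)$. Put
$$P(x)=\chi\big(q^2\|x-y(\tau(x))\|^2\big)\,Q(x)\ \text{ on }\mathcal T,\qquad P=0\ \text{ elsewhere}.$$
The cutoff has $C^2$ norm $O(q^2)$, so $\|\nabla^2P\|=O(q^2/n)=O(1/q)$.

We now fix $q$ so large that $U:=U_0-P$ belongs to $\mathcal S_{1/k,k}$. The function $U$ is smooth. It is minimal at $0$, because $P$ vanishes near $0$. By construction,
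$$\ddot y+\mu\dot y+\nabla U(y)=0. \tag{3.7}$$

**Step 5: returning to the time $t$.** Define
$$t=t_0\exp\int_0^\tau\frac{d\sigma}{N(\sigma)},\qquad\varepsilon(t)=\frac{N(\tau)^2}{t^2},\qquad x(t)=y(\tau).$$
Since $d\tau/dt=N/t$ and $\dot N=1-w$, we have
$$\frac{t\varepsilon'}{\varepsilon}=-2w<0,\qquad x''+\frac\alpha tx'=\varepsilon\Big(\ddot y+\frac{\dot N-1+\alpha}{N}\dot y\Big)=\varepsilon(\ddot y+\mu\dot y).$$
By (3.7), $x$ solves (GAVD) with $\Phi=0$. It is nonconstant and periodic in $\log t$, and $\|x\|\ge2a$. The difference $N-N_0$ is bounded independently of $N_0$. Hence, for large $N_0$, the control is admissible and satisfies the required two-sided bound.

For general $\mathcal H$ and $\Phi$, identify $\mathbb R^{11}$ with the span of the given ball, and let $\Pi$ be the orthogonal projection onto it. Use the regularizer $\eta^2U(\Pi x/\eta)+\frac12\|x-\Pi x\|^2$ and the curve $\eta x(t)$. For small $\eta>0$ this curve lies in $S_\Phi$, where $\nabla\Phi=0$, so it is a solution. ∎

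*Proof of N₂.* Since $\alpha_U=2$, the case $\alpha<2$ follows from L₂, which is proved independently in Section 4.

For $\alpha=2$, the function $y=tx$ solves $y''+\varepsilon y=0$. Start with $y(t_0)=0$, $y'(t_0)=2$ and $\varepsilon=t_0^{-2}$. At each later zero $t_j$, lower $\varepsilon$ linearly to $t_j^{-2}$ over a short interval, and keep it constant until the next zero.

We have $(y'^2+\varepsilon y^2)'=\varepsilon'y^2$. An instantaneous change at $t_j$ would conserve $y'^2+\varepsilon y^2$ and give $t_{j+1}=(1+\pi)t_j$. So the intervals can be chosen short enough that $y'^2+\varepsilon y^2\ge1$ at all times, $4t_j\le t_{j+1}\le5t_j$, and each extremum of $y$ occurs after the change is complete. At that extremum $|y|\ge t_j$, and thus $|x|\ge1/5$. Finally $t^2\varepsilon\ge1$, so the control is admissible. ∎

*Proof of N₃.* By [11, Theorem 1.2], for each $0<\alpha<3$ there is a smooth convex $f:\mathbb R^2\to\mathbb R$, with Lipschitz gradient and with a minimizer, such that $X''+\frac\alpha tX'+\nabla f(X)=0$ has an unbounded solution $X$. We normalize $f(0)=\min f=0$.

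Let $\varepsilon=\sum_{j\ge1}\varepsilon_j$, where $\varepsilon_j(t)=T_j^{-2}(1-t/T_j)_+$, $T_1=2t_0$ and $T_{j+1}\ge2T_j$. Since $\int_{t_0}^\infty t\varepsilon_j\ge1/12$, this control is admissible.

Suppose $T_1,\dots,T_j$ have been chosen. Let $y_j$ be the solution of
$$y''+\tfrac\alpha ty'+\nabla f(y)+(\varepsilon_1+\dots+\varepsilon_j)y=0$$
that equals $X$ on $[T_j,\infty)$. Choose $c_j>0$ with $c_j(|y_j(t_0)|+|y_j'(t_0)|)\le2^{-j}$, and then $t_j$ with $c_j|y_j(t_j)|>j$.

Let $\tilde y_j$ have the same initial data and solve the equation with the full control $\varepsilon$. Since $\sum_{i>j}\varepsilon_i\le2T_{j+1}^{-2}$, continuous dependence lets us choose $T_{j+1}$ so that $c_j|\tilde y_j(t_j)|>j$, whatever the later choices are.

On $\ell^2(\mathbb N;\mathbb R^2)$, the function $\Phi(x)=\sum_jc_j^2f(x_j/c_j)$ is convex, has a Lipschitz gradient and is minimal at $0$. The initial data of $(c_j\tilde y_j)_j$ are square summable. The solution of (GAVD) with these data has components $c_j\tilde y_j$, so it is unbounded. ∎

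## 4. One-dimensional properties of (GAVD)

The proof of Theorem 1.4 uses the action, the classical adiabatic invariant of a one-dimensional oscillator [1]. For $E,e>0$, let $V=\Phi+eU$ and
$$J(E,e)=2\int_{\mathbb R}\sqrt{2(E-V)_+}\,d\xi,\qquad T_\pm(E,e)=\sqrt2\int_{\{\pm\xi>0,\ V<E\}}\frac{d\xi}{\sqrt{E-V}} .$$
Then $\partial_EJ=T_++T_-$.

**Lemma 4.1.**

(i) *If $\bar\alpha\ge\alpha_U$, then $e^{(\bar\alpha-1)/2}J(E,e)$ is nondecreasing in each of the variables $E$ and $e$.*

(ii) *For $\lambda\ge1$,*
$$\big(\sqrt\lambda-\sqrt{\lambda-1}\big)T_\pm(E,e)\le T_\pm(\lambda E,e)\le\sqrt\lambda\,T_\pm(E,e).$$

*Proof.* (i) Monotonicity in $E$ is clear. Let $A>0$ satisfy $V(A)=E$. Since $\Phi$ is nondecreasing on $[0,A]$, we have $E-V\ge e(U(A)-U)$ there. Hence
$$\int_0^A\frac{eU}{\sqrt{E-V}}\le\sqrt e\int_0^A\frac U{\sqrt{U(A)-U}}=(a_U(A)-1)\int_0^A\sqrt{e(U(A)-U)}\le(\bar\alpha-1)\int_0^A\sqrt{E-V}.$$
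Adding the same estimate on the negative half-line gives $-e\,\partial_eJ\le\frac{\bar\alpha-1}2J$.

(ii) Write $T_+(E,e)=\sqrt2\int_0^Eg(u)(E-u)^{-1/2}du$, where $g$ is the derivative of the inverse of $V|_{[0,\infty)}$. By convexity, $g$ is nonincreasing. The upper bound follows by rescaling $u$.

For the lower bound, restrict the integral defining $T_+(\lambda E,e)$ to $[0,E]$. Apply Chebyshev's integral inequality to the nonincreasing functions $g$ and $\sqrt{(E-u)/(\lambda E-u)}$, with the probability measure $du/(2\sqrt{E(E-u)})$. The second function has mean $\sqrt\lambda-\sqrt{\lambda-1}$. The proof for $T_-$ is the same. ∎

*Proof of Theorem 1.4.* **Step 1: proof of L₁.** Choose $\beta,\alpha'$ with $\bar\alpha<1+2\beta<\alpha'<\alpha$, and put $\eta=\beta-\frac{\bar\alpha-1}2>0$. For a solution $x\not\equiv0$, define
$$G(t)=\varepsilon(t)^\beta J(W(t),\varepsilon(t)).$$
By Lemma 4.1(i), for $u<v$,
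$$\frac{G(u)}{G(v)}\ge\Big(\frac{\varepsilon(u)}{\varepsilon(v)}\Big)^{\eta}\,\frac{J(W(u),\varepsilon(u))}{J(W(v),\varepsilon(u))}, \tag{4.1}$$
and both factors are at least $1$.

In the variable $\log t$, the equation has the form $\ddot x+(\alpha-1)\dot x+cx=0$, with $c$ locally bounded and eventually $c\ge mt^2\varepsilon\ge M$. By Sturm's comparison theorem, for large $M$ the solution oscillates, and its late consecutive zeros are at logarithmic distance at most $\pi(M-(\alpha-1)^2/4)^{-1/2}$. The zeros are simple. Between two consecutive zeros $t^\alpha x'$ is strictly monotone, so there is exactly one turning point.

Let $u<v$ be late zeros with exactly one zero between them. We claim that
$$G(u)/G(v)\ge(v/u)^{\alpha'}. \tag{4.2}$$
Fix a small $\delta>0$. Take $M$ so large that $v/u\le1+\delta$ and $(v/u)^{\alpha'}\le(1+\delta)^\eta$. If $\varepsilon(u)/\varepsilon(v)\ge1+\delta$, then (4.2) follows from (4.1).

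Suppose that $\varepsilon(u)/\varepsilon(v)<1+\delta$, and put $V=\Phi+\varepsilon(u)U$. In this step, $o(1)$ denotes quantities that tend to $0$ with $\delta$, at a rate depending only on $\alpha$. Integrate
$$\big(\tfrac12t^{2\alpha}x'^2\big)'=-t^{2\alpha}\big(\Phi'(x)+\varepsilon U'(x)\big)x'$$
from the turning point $A$ of either swing. Since $\Phi'$ and $U'$ have the same sign, on that swing
$$x'^2=2(1+o(1))\big(V(A)-V(x)\big). \tag{4.3}$$
Evaluating at the three zeros, we see that $W(u)$, $W(v)$ and the two values $V(A)$ agree up to factors $1+o(1)$. Then (4.3) and Lemma 4.1(ii) give
$$\partial_EJ(E,\varepsilon(u))=(1+o(1))(v-u)\qquad\text{for }W(v)\le E\le W(u). \tag{4.4}$$

On $[u,v]$ we have $\frac12x'^2\ge W(v)-V(x)$. In particular, the solution traverses the whole interval $\{V<W(v)\}$ twice. Therefore
$$W(u)-W(v)\ge\frac\alpha v\int_u^vx'^2dt\ge\frac\alpha vJ(W(v),\varepsilon(u)).$$
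Together with (4.4), this shows that the second factor in (4.1) is at least $1+(\alpha-o(1))(v-u)/v$. For small $\delta$ this exceeds $(v/u)^{\alpha'}$, and (4.2) is proved.

Iterating (4.2) and using the monotonicity of $G$, we obtain $G(t)=O(t^{-\alpha'})$. For $\xi$ between $0$ and $x(t)$,
$$W(t)-\Phi(\xi)-\varepsilon(t)U(\xi)\ge\tfrac m2\varepsilon(t)\big(x(t)^2-\xi^2\big).$$
Hence $J(W,\varepsilon)\ge\frac\pi2\sqrt{m\varepsilon}\,x^2$, and
$$x(t)^2=O\big(t^{-\alpha'}\varepsilon(t)^{-\beta-1/2}\big)=O\big(t^{1+2\beta-\alpha'}\big)\to0.$$

**Step 2: proof of L₂.** Choose $A$ with $a_U(A)>\alpha$. After a reflection we may assume $A>0$. Take $\Phi(x)=\frac12\min(x,0)^2$, which satisfies (F). Let
$$T_A=\sqrt2\int_0^A(U(A)-U)^{-1/2},\qquad J_A=2\sqrt2\int_0^A(U(A)-U)^{1/2},$$
so that $a_U(A)=2U(A)T_A/J_A$.

Choose $\varepsilon_1$ small, and then $t_1$ with $t_1\sqrt{\varepsilon_1}$ large. Set $\varepsilon=\varepsilon_1$ up to time $t_1$, and take $x(t_1)=0$, $x'(t_1)=\sqrt{2\varepsilon_1U(A)}$. At each later upward crossing $t_j$ of $0$, lower $\varepsilon$ to
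$$\varepsilon_j=W(t_j)/U(A),$$
and keep this value until the next upward crossing. Since $W$ decreases, so do the $\varepsilon_j$. Put $N_j=t_j\sqrt{\varepsilon_j}$. In this step, $o(1)$ refers to the limit $\varepsilon_j+1/N_j\to0$.

Consider first an instantaneous change at $t_j$. In the variable $\tau=\sqrt{\varepsilon_j}(t-t_j)$, the positive swing solves
$$\ddot y+\frac\alpha{N_j+\tau}\dot y+U'(y)=0,\qquad y(0)=0,\quad\dot y(0)=\sqrt{2U(A)}.$$
By continuous dependence, it has amplitude $A+o(1)$ and duration $T_A+o(1)$, and $\int\dot y^2d\tau=J_A+o(1)$.

On the negative swing the restoring force has size at least $|x|$. By Sturm's theorem, this swing lasts $O(1)$ in the time $t$. It therefore changes $t$ and $W$ by relative amounts $O(1/t_j)=o(1)/N_j$. Altogether,
$$\frac{t_{j+1}}{t_j}=1+\frac{T_A+o(1)}{N_j},\qquad\frac{\varepsilon_{j+1}}{\varepsilon_j}=1-\frac{\alpha J_A/U(A)+o(1)}{N_j}. \tag{4.5}$$
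These estimates and the amplitude estimate remain valid if we lower $\varepsilon$ linearly over a sufficiently short interval starting at $t_j$. We do this at every stage.

By (4.5),
$$N_{j+1}-N_j=T_A\Big(1-\frac\alpha{a_U(A)}\Big)+o(1).$$
If $\varepsilon_1$ and $1/N_1$ are small enough, induction shows that these increments stay between two positive constants. Thus $N_j\to\infty$ and $\sum1/N_j=\infty$. Now (4.5) yields $t_j\to\infty$ and $\varepsilon(t)=t^{-p+o(1)}$ with $p=2\alpha/a_U(A)<2$, so the control is admissible. The solution vanishes at every $t_j$, while $\limsup x(t)=A$.

If $U$ is even, take $\Phi=0$ and lower $\varepsilon$ at every zero. By symmetry, each swing is then described by the computation for the positive swing, and (4.5) holds again.

**Step 3: proof of L₃.** Replacing $U(\xi)$ by $U(A\xi)/A^2$ preserves $\mathcal S_{m,L}$, so it suffices to maximize $a_U(1)$. For $c\in[0,1]$, define $H_c$ by $H_c(0)=H_c'(0)=0$, $H_c''=L$ on $(0,c)$ and $H_c''=m$ on $(c,1)$.

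Given $U$, choose $c$ with $H_c(1)=U(1)$. On $[0,c]$ we have $U\le\frac L2\xi^2=H_c$. On $[c,1]$ the function $U-H_c$ is convex and nonpositive at both ends. Thus $U\le H_c$ on $[0,1]$, and the definition of $a_U$ gives $a_U(1)\le a_{H_c}(1)$.

By dominated convergence, $a_{H_c}(1)$ is continuous in $c$. It equals $2$ at $c=0$ and at $c=1$, so its maximum is attained at some $c>0$. This $H_c$ is a rescaling of the Huber-type function in the statement, which therefore attains $\beta_\kappa$.

Integration by parts gives
$$a_U(1)=1+2\,\frac{\int_0^1U\,(U(1)-U)^{-1/2}\,d\xi}{\int_0^1\xi U'\,(U(1)-U)^{-1/2}\,d\xi}.$$
Since $D\ge0$, this is at most $1+2\rho=\alpha_\kappa$, with equality only if $D=0$ on $[0,1]$. For $\kappa>1$, Lemma 2.1 would then force $U'(\xi)=\omega\xi$, and hence $D=(\rho-\frac12)\omega\xi^2\not\equiv0$. Since the maximum is attained, $\beta_\kappa<\alpha_\kappa$.

Finally, take $m=1/k$, $L=k$ and $c=1/(k+1)$. As $k\to\infty$, $H_c(\xi)\to\xi$ uniformly on $[0,1]$. Fatou's lemma gives
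$$\liminf_{\kappa\to\infty}\beta_\kappa\ge\frac{\int_0^1(1-\xi)^{-1/2}d\xi}{\int_0^1(1-\xi)^{1/2}d\xi}=3.$$
As $\beta_\kappa<3$, the limit equals $3$. ∎
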